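\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\def\ep{\hbox{ }\hfill$\Box$}
\def\E{\mathbb{E}}
\def\sgn{\mathop{\rm sgn}}
\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}

\begin{document}
\title{A Sharp Skewness Threshold for a Minorized Second Order Markov Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask when the second order Markov process $x^{(s)}=Px^{(s-1)}x^{(s-2)}$ inherits convergence from the power method for $P$. Call a transition probability tensor $B$ {\em one-step} if $Bx^2$ is a constant vector $v$ on the simplex, and say that its {\em skewness} is at most $\kappa$ if $|b_{ijk}-v_i|\leq\kappa v_i$. Let $\frac12<\beta\leq1$ and $0<\kappa<1$. If $P\geq\beta B$ for such a $B$, then the power method converges, whatever $\kappa$ is. We prove that the Markov process converges for all such $P$, in all dimensions and from all initial vectors, if and only if $\kappa\Lambda(\beta)\leq1$, where $\Lambda$ is given by complete elliptic integrals. Over the same class, we determine the worst $R$-linear rate below this threshold and the largest persistent oscillation above it. In particular, for a positive tensor, termination of the power method in one step forces the Markov process to converge. A positive tensor with three states shows that termination in two steps does not.
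\vspace{3mm}

\noindent{\bf Key words:} transition probability tensor, second order Markov chain, power method, Blackwell order, branching process
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):} 15A69; 15B51; 60J10; 60J80; 65F15
\end{abstract}

\section{Introduction}

For an ordinary Markov chain, running the chain and running the power method are the same computation. For a chain with memory the two differ, and they do not even use the same data.

Let $P=(p_{ijk})$ be a third order $n$ dimensional {\em transition probability tensor}, that is, $p_{ijk}\geq0$ and $\sum_ip_{ijk}=1$ for all $j,k$. Write $(Pxy)_i:=\sum_{j,k}p_{ijk}x_jy_k$, and let $\Delta_n$ be the set of probability vectors in $\mathbb{R}^n$. The {\em second order Markov process} started at $x^{(0)},x^{(1)}\in\Delta_n$ is
\begin{equation}\label{proc}
x^{(s)}:=Px^{(s-1)}x^{(s-2)},\qquad s=2,3,\ldots.
\end{equation}
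It arises when the joint law of two consecutive states is replaced by the product of its marginals \cite{ln,hq}; for the chain without this replacement, see \cite{h}. The {\em power method} is the iteration of $F_P(x):=Px^2=Pxx$. A limit of either iteration is a fixed point of $F_P$. Conditions for this fixed point to be unique can be found in \cite{cz,gly,ln}.

Hu and Qi \cite{hq} proved that both iterations converge if all entries of $P$ exceed $\frac1{2n}$, and they pointed out that \eqref{proc} needs an argument of its own. Later, Fasino and Tudisco \cite{ft} proved convergence of \eqref{proc} under the weaker condition $\mathcal T_L(P)+\mathcal T_R(P)<1$, where
\[
\mathcal T_L(P):=\tfrac12\max_{j,k,k'}\sum_i|p_{ijk}-p_{ijk'}|,\qquad
\mathcal T_R(P):=\tfrac12\max_{j,j',k}\sum_i|p_{ijk}-p_{ij'k}|.
\]
Both results rest on contraction in the $1$-norm. Positivity of $P$ alone is known to be insufficient, see \cite[Section 3.1]{ft}.

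The hypothesis of Hu and Qi is a minorization: $P\geq\beta B$ with $\beta>\frac12$, where all entries of $B$ equal $\frac1n$. For the power method, all that matters about $B$ is that $F_B$ is constant. A stochastic matrix that is constant on the simplex has rank one. A tensor need not, since $F_B$ does not see the differences $b_{ijk}-b_{ikj}$, although \eqref{proc} does. How large may this invisible part of $B$ be before the Markov process can fail to converge? We have not found this question in the literature, and we answer it exactly, in the worst case over all dimensions.

In place of a norm estimate, we compare the pair of consecutive iterates with an explicit pair of distributions built on a random tree. The comparison uses Blackwell's order \cite{b}. Domination of binary channels on trees is a familiar tool in reconstruction problems \cite{ekps}, and so is the tree representation of recursive distributional equations \cite{ab}.

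Section 2 introduces the class of tensors and computes the threshold. Section 3 proves convergence up to and including the threshold, with a rate below it and a bound on the oscillation above it. It also gives a separate, purely entrywise criterion. Section 4 shows that the threshold, the rate and the oscillation bound are best possible over the class. The last section contains examples and a comparison with \cite{ft,hq}.

\section{The minorization property}

In this section, we first describe the tensors under study and then the constants that govern them. All tensors are third order transition probability tensors. Throughout,
\[
\tfrac12<\beta\leq1,\qquad \alpha:=1-\beta,\qquad 0<\kappa<1.
\]

\subsection{One-step tensors}

A tensor $B$ is called {\em one-step} if $F_B$ equals a constant vector $v$ on $\Delta_n$. By evaluating $F_B$ at the vertices and edge midpoints of $\Delta_n$, one sees that this means
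\begin{equation}\label{one}
b_{ijk}+b_{ikj}=2v_i\qquad\mbox{for all }i,j,k.
\end{equation}
We say that $B$ has {\em skewness at most} $\kappa$ if $|b_{ijk}-v_i|\leq\kappa v_i$ for all $i,j,k$. Every positive one-step tensor satisfies this for some $\kappa<1$.

Let $\cP(\beta,\kappa)$ be the set of tensors $P$, of any dimension, such that $P\geq\beta B$ entrywise for some one-step tensor $B$ of skewness at most $\kappa$. Equivalently,
\begin{equation}\label{dec}
P=\alpha Q+\beta B
\end{equation}
with an arbitrary tensor $Q$. Then $F_P=\alpha F_Q+\beta v$. Since $\|Qxy\|_1\leq\|x\|_1\|y\|_1$, we have the known estimate \cite{gly,hq}
\begin{equation}\label{pow}
\|F_P(x)-F_P(y)\|_1\leq2\alpha\|x-y\|_1,\qquad x,y\in\Delta_n.
\end{equation}
So $F_P$ has a unique fixed point $x^*\in\Delta_n$, and the power method converges to it linearly for every $\kappa$.

For a given $v$, the minorization can be tested on the entries of $P$.

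\begin{Proposition}\label{test}
Let $v\in\Delta_n$ and $\delta_i:=\beta v_i$. There is a one-step tensor $B$ of skewness at most $\kappa$ with $F_B=v$ and $P\geq\beta B$ if and only if, for all $i,j,k$,
\[
p_{ijk}+p_{ikj}\geq2\delta_i,\qquad p_{ijk}\geq(1-\kappa)\delta_i,\qquad
\sum_{l=1}^n\min\{p_{ljk},(1+\kappa)\delta_l\}\geq\beta.
\]
\end{Proposition}

\noindent{\bf Proof.} Put $u_{ijk}:=\min\{p_{ijk},(1+\kappa)\delta_i\}$. Necessity follows from \eqref{one} and $(1-\kappa)\delta_i\leq\beta b_{ijk}\leq u_{ijk}$. Conversely, fix $j<k$. The first two conditions give $2\delta_i-u_{ikj}\leq u_{ijk}$. By the third, the left sides sum to at most $\beta$ and the right sides to at least $\beta$. Choose $w_i$ between them with $\sum_iw_i=\beta$. Then $b_{ijk}:=w_i/\beta$, $b_{ikj}:=(2\delta_i-w_i)/\beta$ and $b_{ijj}:=v_i$ define the required tensor. \ep

\subsection{The threshold constant}

Consider the following random tree. The root has depth $0$. Each vertex, independently, is a leaf with probability $\beta$. Otherwise it has two children, whose depths exceed its own by $1$ and by $2$. The tree is finite almost surely, as $2\alpha<1$. Let $\cL_1$ be its set of leaves, let $\cL_2$ be the set of all leaves of two independent such trees, and let $d_l$ be the depth of the leaf $l$. For $\mu>0$, put
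\[
\sigma(\mu):=\mu^{-1}+\mu^{-2},\qquad T_\mu:=\sum_{l\in\cL_1}\mu^{-d_l}\varepsilon_l,
\]
where the $\varepsilon_l$ are independent fair signs. With $T'_\mu$ an independent copy of $T_\mu$, define
\begin{equation}\label{theta}
\theta(\mu):=\tfrac12\sigma(\mu)\,\E|T_\mu+T'_\mu|,\qquad
\Lambda(\beta):=\theta(1)=\E\Big|\sum_{l\in\cL_2}\varepsilon_l\Big|.
\end{equation}
Summing over generations gives
\begin{equation}\label{mom}
\E\sum_{l\in\cL_1}\mu^{-d_l}=\beta\sum_{j\geq0}(\alpha\sigma(\mu))^j,
\end{equation}
which is finite exactly when $\mu>\mu_0:=\frac12(\alpha+\sqrt{\alpha^2+4\alpha})$. Note that $\mu_0<1$.

Denote the complete elliptic integrals by
\[
\mathsf K(\xi):=\int_0^{\pi/2}(1-\xi\sin^2t)^{-1/2}dt,\qquad
\mathsf E(\xi):=\int_0^{\pi/2}(1-\xi\sin^2t)^{1/2}dt.
\]

\begin{Lemma}\label{ell}
We have $\Lambda(1)=1$. For $\beta<1$ and $q:=4\alpha\beta$,
\begin{equation}\label{closed}
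\Lambda(\beta)=\frac{\sqrt{1+q}}{2\pi\alpha^2}
\left[\mathsf K\Big(\frac{2q}{1+q}\Big)-\mathsf E\Big(\frac{2q}{1+q}\Big)\right]-\frac\beta\alpha .
\end{equation}
In particular, $\Lambda(\beta)\sim\frac{2\sqrt2}{\pi}\log\frac1{2\beta-1}$ as $\beta\downarrow\frac12$.
\end{Lemma}

\noindent{\bf Proof.} Clearly $\Lambda(1)=\E|\varepsilon_1+\varepsilon_2|=1$. Let $\beta<1$. The function $f(z):=\E z^{|\cL_1|}$ satisfies $f=\beta z+\alpha f^2$, so $f(z)=(1-\sqrt{1-qz})/(2\alpha)$ on $[-1,1]$. Moreover, $\E\cos(tT_1)=f(\cos t)$. For an integer $N$, Fej\'er's formula reads $|N|=\frac1\pi\int_0^\pi\frac{1-\cos Nt}{1-\cos t}dt$. Taking expectations and integrating by parts, we get
\[
\E|T_1|=\frac1\pi\int_0^\pi\frac{1-f(\cos t)}{1-\cos t}\,dt
=\frac\beta\pi\int_0^\pi\frac{1+\cos t}{\sqrt{1-q\cos t}}\,dt.
\]
Put $\xi:=2q/(1+q)$. Since $q(1+\cos t)=(1+q)-(1-q\cos t)$ and $1-q\cos t=(1+q)(1-\xi\cos^2\frac t2)$, the last expression equals $\frac{\sqrt{1+q}}{2\pi\alpha}(\mathsf K(\xi)-\mathsf E(\xi))$. Conditioning on the root gives $\E|T_1|=\beta+\alpha\Lambda(\beta)$, and \eqref{closed} follows. Finally, $1-\xi=(2\beta-1)^2/(1+q)$ and $\mathsf K(\xi)\sim-\frac12\log(1-\xi)$ as $\xi\uparrow1$. \ep

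\medskip
The next lemma defines the amplitude of oscillation. For $r\in[0,1]$, let $m_N(r)$ be the expected sign of a sum of $N$ independent $\pm1$ variables of mean $r$, with $\sgn0:=0$. Put $h(r):=\E\,m_{|\cL_2|}(r)$. Conditioning on the root gives
\begin{equation}\label{root}
\E\,m_{|\cL_1|}(r)=\beta r+\alpha h(r).
\end{equation}

\begin{Lemma}\label{amp}
The function $h$ is continuous and nondecreasing. The number
\[
r_*:=\max\{r\in[0,1]\;|\;r\leq\kappa h(r)\}
\]
satisfies $r_*=\kappa h(r_*)$, and $\kappa h(r)>r$ for $0<r<r_*$. Moreover, $r_*=0$ if and only if $\kappa\Lambda(\beta)\leq1$. If $\beta<1$, then $\Lambda(\beta)>1$.
\end{Lemma}

\noindent{\bf Proof.} The classical formulas for binomial tails give
\[
m_{2j+1}(r)=m_{2j+2}(r)=\frac{2j+1}{4^j}\binom{2j}{j}\int_0^r(1-t^2)^jdt.
\]
So $h$ is continuous, nondecreasing and concave, with $h(0)=0$ and $h(1)=1$. From $m_N(r)=\E[\sgn(\sum_l\varepsilon_l)\prod_l(1+r\varepsilon_l)]$ we get $m_N'(0)=\E|\sum_{l=1}^N\varepsilon_l|$. Hence $h'(0)=\Lambda(\beta)$ by monotone convergence. If $\beta=1$, then $h(r)=r$. If $\beta<1$, then $|\cL_2|=3$ has positive probability, so $h$ is strictly concave. All the assertions follow, since $\kappa<1$. \ep

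\medskip
The last lemma of this section defines the rate of convergence.

\begin{Lemma}\label{rate}
The function $\theta$ is continuous and strictly decreasing on $(\mu_0,\infty)$, and $\theta(\mu)\to\infty$ as $\mu\downarrow\mu_0$. Hence, if $\kappa\Lambda(\beta)<1$, there is a unique $\rho=\rho(\beta,\kappa)\in(\mu_0,1)$ with $\kappa\theta(\rho)=1$.
\end{Lemma}

\noindent{\bf Proof.} The quantity $\E|\sum_lc_l\varepsilon_l|$ is even and convex in each $c_l$, so it is nondecreasing in each $c_l\geq0$. This gives monotonicity, and \eqref{mom} gives continuity. If $\alpha=0$, then $\theta=\sigma/2$ and $\mu_0=0$, and we are done.

Let $\alpha>0$. By monotone convergence, it suffices to show that $T:=T_{\mu_0}$ is not integrable. Suppose that it is. As $T$ is unbounded, $\psi(t):=\E(|T|-t)_+$ is positive, and it decreases to $0$. Put $a:=1/\mu_0>1$, so that $\alpha(a+a^2)=1$. Given that the root has children, $T$ is distributed as $U+V$ with $U:=aT$ and $V:=a^2T'$. The conditional mean of $|U+V|$ given $|U|$ and $|V|$ is $\max\{|U|,|V|\}$. By Jensen's inequality,
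\[
\E(|U+V|-t)_+\geq\E(|U|-t)_+\,{\rm Prob}(|V|\leq t)+\E(|V|-t)_+\,{\rm Prob}(|U|\leq t).
\]
With $C:=a^2\E|T|$, Markov's inequality now gives, for $t>C$,
\[
\psi(t)\geq\alpha\Big(1-\frac Ct\Big)\big(a\psi(t/a)+a^2\psi(t/a^2)\big)\geq\Big(1-\frac Ct\Big)\psi(t/a).
\]
Thus $\psi(2Ca^j)\geq\psi(2C)\prod_{i\geq1}(1-\frac12a^{-i})>0$ for all $j$, a contradiction. \ep

\section{Convergence of the Markov process}

In this section, we prove the upper bounds. The first subsection treats the whole class $\cP(\beta,\kappa)$. The second treats tensors for which $Q$ in \eqref{dec} can be taken symmetric in its last two indices.

\subsection{General remainders}

A {\em pair} $X=(x,y)$ consists of two probability vectors on the same finite or countable set. Following \cite{b}, write $(x,y)\preceq(x',y')$ if $x=Kx'$ and $y=Ky'$ for one column stochastic matrix $K$. Put $(x,y)\otimes(x',y'):=(x\otimes x',y\otimes y')$. For probabilities $\pi_a$ and pairs $X_a$, let $\bigoplus_a\pi_aX_a$ be the pair obtained by concatenating the weighted vectors. Both operations preserve $\preceq$, and $\otimes$ distributes over $\oplus$ up to a relabelling of coordinates. Define
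\[
D(X):=\tfrac12\|x-y\|_1,\qquad G(X):=\tfrac12\|x\otimes y-y\otimes x\|_1.
\]
Both are monotone for $\preceq$, because $K$ and $K\otimes K$ do not increase the $1$-norm. Taking a marginal shows that $D\leq G\leq1$.

For $c\in[0,1]$, let
\[
W(c):=\left(\Big(\frac{1+c}2,\frac{1-c}2\Big),\Big(\frac{1-c}2,\frac{1+c}2\Big)\right),\qquad
m(c_1,\ldots,c_N):=D\Big(\bigotimes_{l=1}^NW(c_l)\Big).
\]
When all $c_l$ equal $r$, the comparison of the two product measures is decided by the majority of the coordinates. Hence $m(r,\ldots,r)=m_N(r)$.

\begin{Lemma}\label{pairs}
{\rm(a)} If $c\in[0,1]$ and $|x_i-y_i|\leq c(x_i+y_i)$ for all $i$, then $(x,y)\preceq W(c)$. In particular, every pair is $\preceq W(1)$, and $m$ is nondecreasing in each variable.

{\rm(b)} $m(c_1,\ldots,c_N)\leq\E|\sum_{l=1}^Nc_l\varepsilon_l|$.
\end{Lemma}

\noindent{\bf Proof.} For (a), take the matrix with the two columns $\frac{x+y}2\pm\frac{x-y}{2c}$. If $c=0$, take both columns equal to $x$.

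We prove (b) by induction, the case $N=1$ being an equality. By symmetry and continuity, assume $1>a:=c_1\geq b:=c_2$. Sorting the four outcomes by whether their coordinates agree, we have
\[
W(a)\otimes W(b)=\frac{1+ab}2W(u_+)\oplus\frac{1-ab}2W(u_-),\qquad u_\pm:=\frac{a\pm b}{1\pm ab}.
\]
The points $u_\pm$ lie in $[a-b,a+b]$, and their weighted mean is $a$. The function $\varphi(u):=\E|u\varepsilon_1+\sum_{l\geq3}c_l\varepsilon_l|$ is convex. So the induction hypothesis gives
\[
m(c_1,\ldots,c_N)\leq\frac{1+ab}2\varphi(u_+)+\frac{1-ab}2\varphi(u_-)\leq\frac{\varphi(a+b)+\varphi(a-b)}2,
\]
and the right side equals $\E|\sum_lc_l\varepsilon_l|$. \ep

\medskip
For the process \eqref{proc} and $s\geq1$, put $X_s:=(x^{(s)},x^{(s-1)})$. Let $\gamma_s$ be the supremum of $G(X_s)$ over all $P\in\cP(\beta,\kappa)$ and all initial vectors. Put $c_s:=1$ for all integers $s\leq2$, and
\begin{equation}\label{cs}
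c_s:=\frac{\kappa(\gamma_{s-1}+\gamma_{s-2})}{2-\kappa|\gamma_{s-1}-\gamma_{s-2}|}\leq\kappa\max\{\gamma_{s-1},\gamma_{s-2}\},\qquad s\geq3.
\end{equation}
The inequality holds because $r(2-r+r')-(r+r')=(r-r')(1-r)\geq0$ for $0\leq r'\leq r\leq1$. The following comparison is the main step.

\begin{Lemma}\label{key}
For $P\in\cP(\beta,\kappa)$ and $s\geq1$,
\[
D(X_s)\leq\E\,m\big((c_{s-d_l})_{l\in\cL_1}\big),\qquad
\gamma_s\leq\E\,m\big((c_{s-d_l})_{l\in\cL_2}\big).
\]
\end{Lemma}

\noindent{\bf Proof.} We first obtain a recursion and then solve it.

{\bf Part I.} For $s\geq2$, put $y^{(s)}:=Bx^{(s-1)}x^{(s-2)}$. By \eqref{one}, $b_{ijk}-v_i$ is antisymmetric in $j,k$. Therefore
\begin{equation}\label{skew}
|y_i^{(s)}-v_i|=\frac12\Big|\sum_{j,k}(b_{ijk}-v_i)\big(x_j^{(s-1)}x_k^{(s-2)}-x_k^{(s-1)}x_j^{(s-2)}\big)\Big|\leq\kappa v_iG(X_{s-1}).
\end{equation}
For positive $y,y'$, the ratio $(y-y')/(y+y')$ increases in $y$ and decreases in $y'$. So \eqref{skew} gives $|y_i^{(s)}-y_i^{(s-1)}|\leq c_s(y_i^{(s)}+y_i^{(s-1)})$ for $s\geq3$. By Lemma \ref{pairs}(a), $(y^{(s)},y^{(s-1)})\preceq W(c_s)$.

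Next, observe that
\[
X_{s-1}\otimes X_{s-2}=\big(x^{(s-1)}\otimes x^{(s-2)},\;x^{(s-2)}\otimes x^{(s-3)}\big)
\]
consists of the inputs that produce $x^{(s)}$ and $x^{(s-1)}$. Viewing $Q$ as an $n\times n^2$ column stochastic matrix, we get from \eqref{dec} that
\begin{equation}\label{rec}
X_s\preceq\alpha(X_{s-1}\otimes X_{s-2})\oplus\beta W(c_s),\qquad s\geq3.
\end{equation}

{\bf Part II.} With $\tau$ running over the finite trees, let
\[
Y_s:=\bigoplus_\tau{\rm Prob}(\tau)\bigotimes_{l\ {\rm leaf\ of}\ \tau}W(c_{s-d_l}).
\]
Decomposition at the root shows that the $Y_s$ satisfy \eqref{rec} with equality, up to relabelling. For $s=1,2$, all factors are $W(1)$, so $X_s\preceq W(1)\preceq Y_s$. By induction, $X_s\preceq Y_s$ for all $s\geq1$.

The first expectation in the lemma is $D(Y_s)$. To compute $G(Y_s)$, write $(x_\tau,y_\tau)$ for the product belonging to $\tau$. Then
\[
G(Y_s)=\sum_{\tau,\tau'}{\rm Prob}(\tau){\rm Prob}(\tau')\,\tfrac12\|x_\tau\otimes y_{\tau'}-y_\tau\otimes x_{\tau'}\|_1.
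\]
Swapping the two coordinates of every factor of $\tau'$ exchanges $x_{\tau'}$ and $y_{\tau'}$. Hence $G(Y_s)$ is the second expectation. \ep

\begin{Theorem}\label{conv}
Let $P\in\cP(\beta,\kappa)$. For all initial vectors in $\Delta_n$, the process \eqref{proc} satisfies
\begin{equation}\label{osc}
\limsup_{s\to\infty}\|x^{(s)}-x^{(s-1)}\|_1\leq2\Big(\beta+\frac\alpha\kappa\Big)r_*.
\end{equation}
If $\kappa\Lambda(\beta)\leq1$, then $\|x^{(s)}-x^*\|_1\to0$, uniformly in $n$, in $P\in\cP(\beta,\kappa)$ and in the initial vectors.
\end{Theorem}

\noindent{\bf Proof.} Put $c:=\limsup_sc_s$. The function $m$ is continuous, nondecreasing and at most $1$, and the trees are finite. So Lemma \ref{key} and the reverse Fatou lemma give $\limsup_s\gamma_s\leq h(c)$. By \eqref{cs}, $c\leq\kappa h(c)$, whence $c\leq r_*$. In the same way, by \eqref{root},
\[
\limsup_sD(X_s)\leq\beta r_*+\alpha h(r_*)=(\beta+\alpha/\kappa)r_*.
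\]
This is \eqref{osc}.

If $\kappa\Lambda(\beta)\leq1$, then $r_*=0$ by Lemma \ref{amp}, and so $\gamma_s\to0$. Since $x^{(s+1)}-F_P(x^{(s)})=Px^{(s)}(x^{(s-1)}-x^{(s)})$ and $D\leq G$, estimate \eqref{pow} gives
\begin{equation}\label{err}
(1-2\alpha)\|x^{(s)}-x^*\|_1\leq\|x^{(s)}-F_P(x^{(s)})\|_1\leq2(\gamma_{s+1}+\gamma_s).
\end{equation}
The right side depends only on $s,\beta,\kappa$, and it tends to $0$. \ep

\begin{Theorem}\label{lin}
Suppose that $\kappa\Lambda(\beta)<1$ and $\rho(\beta,\kappa)<\mu<1$. There is a constant $C$, depending only on $\beta,\kappa,\mu$, such that
\[
\|x^{(s)}-x^*\|_1\leq C\mu^s
\]
for all $P\in\cP(\beta,\kappa)$, all initial vectors and all $s\geq1$.
\end{Theorem}

\noindent{\bf Proof.} Choose $\kappa'>\kappa$ with $\kappa'\theta(\mu)<1$. As $\gamma_s\to0$, there is $s_0\geq2$ such that $c_t\leq\frac{\kappa'}2(\gamma_{t-1}+\gamma_{t-2})$ for $t>s_0$. Put
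\[
C_s:=\max_{1\leq t\leq s}\gamma_t\mu^{-t},\qquad A_s:=\tfrac12\kappa'\sigma(\mu)C_s+\mu^{-s_0}.
\]
Then $c_t\leq A_s\mu^t$ for every integer $t\leq s$; for $t\leq s_0$ this follows from $c_t\leq1$. By Lemmas \ref{key} and \ref{pairs}(b), $\gamma_t\leq A_s\mu^t\,\E|T_\mu+T'_\mu|$ for $1\leq t\leq s$. Therefore
\[
C_s\leq\kappa'\theta(\mu)C_s+\mu^{-s_0}\E|T_\mu+T'_\mu|.
\]
So $\{C_s\}$ is bounded, and \eqref{err} gives the result. \ep

\medskip
For $\beta=1$, we have $\Lambda=1$ and $\theta=\sigma/2$. This gives the following.

\begin{Corollary}\label{onestep}
If $P$ is positive and $F_P$ is constant on $\Delta_n$, then the process \eqref{proc} converges globally $R$-linearly. If $P$ has skewness at most $\kappa<1$, then
\[
\limsup_{s\to\infty}\|x^{(s)}-x^*\|_1^{1/s}\leq\tfrac14\big(\kappa+\sqrt{\kappa^2+8\kappa}\big)<1.
\]
\end{Corollary}

\subsection{Symmetric remainders}

By Lemma \ref{ell}, the skewness allowed in Theorem \ref{conv} tends to $0$ as $\beta\downarrow\frac12$, though only logarithmically. The next result shows that, for uniform $v$, this loss does not occur when all the asymmetry of $P$ lies in $B$. We do not claim that its constant is optimal.

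\begin{Theorem}\label{ent}
Suppose that, for some $\delta>\frac1{2n}$ and all $i,j,k$,
\[
p_{ijk}+p_{ikj}\geq2\delta,\qquad(p_{ijk}-p_{ikj})^2<\frac{2\delta}n.
\]
Then the process \eqref{proc} converges globally $R$-linearly. In particular, it does so if $p_{ijk}+p_{ikj}>\frac1n\geq|p_{ijk}-p_{ikj}|$ for all $i,j,k$.
\end{Theorem}

\noindent{\bf Proof.} Put $\beta:=n\delta$ and $b_{ijk}:=\frac1n\big(1+\frac{p_{ijk}-p_{ikj}}{2\delta}\big)$. Then $B$ is one-step with $v_i=\frac1n$, and it has skewness at most some $\kappa$ with $\beta\kappa^2<\frac12$. Moreover, \eqref{dec} holds with $Q$ symmetric in its last two indices, and $x^*>0$.

Let $H(x|y):=\sum_ix_i\log(x_i/y_i)$ and $H_s:=H(x^{(s)}|x^*)$. The standard properties of $H$ used below are in \cite{ct}. Regard $M:=x^{(s)}\otimes x^{(s-1)}$ as a matrix, and put $S:=\frac12(M+M^T)$. Since $S$ and $x^*\otimes x^*$ are symmetric,
\[
H_s+H_{s-1}=H(M|S)+H(S|x^*\otimes x^*).
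\]
Consider the convex function
\[
\Phi(r):=\frac{(1+r)\log(1+r)+(1-r)\log(1-r)}2=\sum_{j\geq1}\frac{r^{2j}}{2j(2j-1)}.
\]
By Jensen's inequality,
\[
H(M|S)=\sum_{S_{jk}>0}S_{jk}\,\Phi\Big(\frac{|M_{jk}-M_{kj}|}{2S_{jk}}\Big)\geq\Phi(G(X_s)).
\]
By \eqref{skew} and the convexity of $t\log t$, we have $H(y^{(s+1)}|v)\leq\Phi(\kappa G(X_s))\leq\kappa^2\Phi(G(X_s))$. The tensor $Q$ maps $M$ and $S$ to the same vector. Joint convexity and the data processing inequality now yield
\[
H_{s+1}\leq\alpha H(S|x^*\otimes x^*)+\beta\kappa^2H(M|S)\leq\max\{\alpha,\beta\kappa^2\}(H_s+H_{s-1}).
\]
The maximum is less than $\frac12$, so $H_s$ decays geometrically. Pinsker's inequality $\|x^{(s)}-x^*\|_1^2\leq2H_s$ finishes the proof. \ep

\section{Sharpness of the bounds}

In this section, we show that Theorems \ref{conv} and \ref{lin} are sharp over $\cP(\beta,\kappa)$, even if $v$ is required to be uniform. One construction serves for both. Its states record the signed sums over leaves that appear in \eqref{theta}.

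Fix $\mu\in(\mu_0,1]$, and let $Z$ be the countable ring $\mathbb Z[1/\mu]\subset\mathbb R$. For $n\geq9$, choose sets $Z_n=-Z_n$ containing $0$ and $\pm1$, increasing to $Z$, with $|Z_n|\leq\sqrt n$. Give the states labels $t_1,\ldots,t_n\in Z_n$. Each label other than $0,\pm1$ is used once, the label $0$ is used once or twice according to parity, and the remaining states are shared equally between $1$ and $-1$. Put $Z_\infty:=Z$. For $n\leq\infty$ and $t,t'\in Z$, define
\[
t\circ_nt':=\begin{cases}\mu^{-2}t'-\mu^{-1}t&\mbox{if this number lies in }Z_n,\\0&\mbox{otherwise.}\end{cases}
\]
Let the $(j,k)$ column of $Q_n$ be uniform on the states labelled $t_j\circ_nt_k$, and let $B_n$ have the entries
\[
b_{ijk}:=\frac1n\big(1+\kappa\sgn(t_i)\sgn(t_k-t_j)\big).
\]
Then $P_n:=\alpha Q_n+\beta B_n$ is a positive tensor in $\cP(\beta,\kappa)$, with $v$ uniform.

We identify a vector $x\in\ell^1(Z)$ supported on $Z_n$ with the vector in $\mathbb R^n$ that spreads $x(t)$ evenly over the states labelled $t$. This preserves the $1$-norm, and
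\begin{equation}\label{lab}
P_nxy=\alpha Q_nxy+\beta\Big(\sum_tx(t)\Big)\Big(\sum_ty(t)\Big)\nu_n+\beta\kappa\,\omega(x,y)\,\eta_n.
\end{equation}
Here $Q_nxy$ is the image of $x\otimes y$ under $\circ_n$, the vector $\nu_n$ is the law of the label of a uniform state, and
\[
\eta_n(t):=\sgn(t)\nu_n(t),\qquad\omega(x,y):=\sum_{t,t'}\sgn(t'-t)x(t)y(t').
\]
These formulas make sense on all of $\ell^1(Z)$, and also for $n=\infty$ with $\nu_\infty$ uniform on $\{-1,1\}$. We have $\|Q_nxy\|_1\leq\|x\|_1\|y\|_1$. Also, $\nu_n\to\nu_\infty$ and $Q_nxy\to Q_\infty xy$ in $\ell^1(Z)$. With $\bar x(t):=x(-t)$,
\begin{equation}\label{eqv}
\overline{Q_nxy}=Q_n\bar x\bar y,\qquad\overline{P_nxy}=P_n\bar x\bar y.
\end{equation}

We use the following elementary fact repeatedly. If $\Psi,\Psi'$ are contractions with constant $c<1$ and fixed points $x,x'$, then
\begin{equation}\label{pert}
\|x-x'\|\leq\|\Psi(x')-\Psi'(x')\|/(1-c).
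\end{equation}
For $r\in[0,1]$, the map
\[
x\mapsto\alpha Q_n\bar xx+\beta(\nu_n+r\eta_n)
\]
is a contraction with constant $2\alpha$ on the probability vectors in $\ell^1(Z)$. Denote its fixed point by $\pi_{n,r}$; it is supported on $Z_n$. By \eqref{pert}, $\pi_{n,r}$ is Lipschitz in $r$, uniformly in $n$, and $\pi_{n,r}\to\pi_{\infty,r}$. The convergence is therefore uniform in $r$. Decomposition at the root shows that $\pi_{\infty,r}$ is the law of $\sum_{l\in\cL_1}\mu^{-d_l}\varepsilon_l$ when the independent signs $\varepsilon_l$ have mean $r$.

\begin{Theorem}\label{cycle}
Suppose that $\kappa\Lambda(\beta)>1$, and take $\mu=1$. For every sufficiently large $n$, the process \eqref{proc} for $P_n$ has an orbit $x,\bar x,x,\bar x,\ldots$ of period two. These orbits can be chosen so that
\[
\lim_{n\to\infty}\|x-\bar x\|_1=2\Big(\beta+\frac\alpha\kappa\Big)r_*>0.
\]
\end{Theorem}

\noindent{\bf Proof.} The functions $h_n(r):=\omega(\bar\pi_{n,r},\pi_{n,r})$ are continuous and at most $1$. Their limit is the expected sign of a sum of two independent variables with law $\pi_{\infty,r}$, which is $h(r)$. By Lemma \ref{amp}, $r_*>0$, and each $r\in(0,r_*)$ satisfies $\kappa h_n(r)>r$ for all large $n$. Also $\kappa h_n(1)<1$. So, for large $n$, the equation $\kappa h_n(r)=r$ has a largest root $r_n$, and $\liminf_nr_n\geq r_*$.

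Put $x:=\pi_{n,r_n}$. By \eqref{lab}, $P_n\bar xx=x$, and then $P_nx\bar x=\bar x$ by \eqref{eqv}. This is the required orbit. By uniform convergence and \eqref{root},
\[
\tfrac12\|x-\bar x\|_1\geq\sum_t\sgn(t)x(t)=\beta r_n+\alpha h(r_n)+o(1).
\]
The lower limit of the right side is at least $(\beta+\alpha/\kappa)r_*$. The opposite bound is \eqref{osc}. \ep

\medskip
Theorems \ref{conv} and \ref{cycle} together answer the question of the introduction.

\begin{Corollary}\label{iff}
Let $\frac12<\beta\leq1$ and $0<\kappa<1$. The process \eqref{proc} converges for every $P\in\cP(\beta,\kappa)$, of every dimension, and for all initial vectors if and only if $\kappa\Lambda(\beta)\leq1$.
\end{Corollary}

The threshold for a fixed dimension may be larger, and we do not determine it. We now turn to the rate.

\begin{Theorem}\label{slow}
Suppose that $\kappa\Lambda(\beta)<1$. The supremum of $\limsup_s\|x^{(s)}-x^*\|_1^{1/s}$, over all $P\in\cP(\beta,\kappa)$ and all initial vectors, equals $\rho(\beta,\kappa)$.
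\end{Theorem}

\noindent{\bf Proof.} The supremum is at most $\rho$ by Theorem \ref{lin}. Fix $\mu\in(\mu_0,\rho)$, so that $\kappa\theta(\mu)>1$, and use this $\mu$ in the construction. We find an eigenvalue of modulus greater than $\mu$, and then a slow orbit.

{\bf Part I.} Put $\pi_n:=\pi_{n,0}$. By \eqref{eqv} and uniqueness, $\bar\pi_n=\pi_n$. As $\omega$ is antisymmetric, $\pi_n$ is the fixed point $x^*$ of $F_{P_n}$. For $\lambda\geq\mu$, the affine map
\[
u\mapsto\alpha(\lambda^{-2}Q_n\pi_nu-\lambda^{-1}Q_nu\pi_n)+\beta\eta_n
\]
is a contraction of $\{u\in\ell^1(Z)\;|\;\bar u=-u\}$ with constant $\alpha\sigma(\mu)<1$. Its fixed point $u_{n,\lambda}$ is nonzero and supported on $Z_n$. By \eqref{pert}, it is bounded and continuous in $\lambda$, and $u_{n,\mu}\to u_{\infty,\mu}$.

The vector $\pi_\infty$ is the law of $T_\mu$, which is integrable by \eqref{mom}. Multiplying the equation $\pi_\infty=\alpha Q_\infty\pi_\infty\pi_\infty+\beta\nu_\infty$ by the label $t$, we find $u_{\infty,\mu}(t)=t\pi_\infty(t)$. Hence
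\[
\omega(\pi_\infty,u_{\infty,\mu})=\E[T'_\mu\sgn(T'_\mu-T_\mu)]=\tfrac12\E|T'_\mu-T_\mu|=\frac{\theta(\mu)}{\sigma(\mu)}.
\]
So, for large $n$, the continuous function $\lambda\mapsto\kappa\sigma(\lambda)\omega(\pi_n,u_{n,\lambda})$ exceeds $1$ at $\lambda=\mu$. It tends to $0$ as $\lambda\to\infty$, so it equals $1$ at some $\lambda>\mu$. Fix such $n$ and $\lambda$, and put $u:=u_{n,\lambda}$. The entries of $u$ sum to $0$, and \eqref{lab} gives
\begin{equation}\label{eig}
\lambda^2u=P_nx^*u-\lambda P_nux^*.
\end{equation}

{\bf Part II.} As in \cite{hq}, write \eqref{proc} as the iteration of $g(x,y):=(P_nxy,x)$. Use coordinates $z$ on the affine hull of $\Delta_n\times\Delta_n$, with the origin at the relative interior point $(x^*,x^*)$. By \eqref{eig}, the derivative $J$ of $g$ at $0$ has the eigenvalue $-\lambda$, with eigenvector $(-\lambda u,u)$.

Split $z=z_++z_-$ according to the eigenvalues of $J$ of modulus $>\mu$ and $\leq\mu$. For some $\epsilon>0$, there are norms on the two subspaces such that
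\[
|Jz_+|\geq(\mu+3\epsilon)|z_+|,\qquad|Jz_-|\leq(\mu+\epsilon)|z_-|.
\]
Put $|z|:=\max\{|z_+|,|z_-|\}$, and let $U$ be a neighborhood of $0$ on which $|g(z)-Jz|\leq\epsilon|z|$. If $z\in U$ and $|z_-|\leq|z_+|$, then
\[
|g(z)_-|\leq(\mu+2\epsilon)|z|\leq|g(z)_+|.
\]
By continuity of $g$ and the uniform convergence in Theorem \ref{conv}, all orbits starting close enough to $0$ stay in $U$. Start at such a point $z\neq0$ with $z_-=0$. Then $|g^s(z)|\geq(\mu+2\epsilon)^s|z|$ for all $s$. So the supremum exceeds $\mu$, and we let $\mu\uparrow\rho$. \ep

\section{Examples}

In this section, we compare the threshold with the earlier conditions, and we show that the hypothesis of Corollary \ref{onestep} is fragile in two ways.

\begin{Example}
{\em On $\cP(\beta,\kappa)$, both $\mathcal T_L$ and $\mathcal T_R$ are at most $\alpha+\beta\kappa$. For $P_n$ with $\mu=1$, both are at least $\alpha+\beta\kappa(1-\frac2n)$: fix one index at a state labelled $0$ and move the other from label $1$ to label $-1$. So the condition of \cite{ft} covers the class when $\kappa<1-\frac1{2\beta}$, and fails to cover it when $\kappa>1-\frac1{2\beta}$. For uniform $v$, the bound $p_{ijk}\geq\beta(1-\kappa)/n$ yields the condition of \cite{hq} in the same range. Formula \eqref{closed} gives the following rounded values.
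\begin{center}
\begin{tabular}{l|ccccc}
$\beta$&0.51&0.6&0.75&0.9&1\\\hline
earlier bound $1-1/(2\beta)$&0.020&0.167&0.333&0.444&0.5\\
exact threshold $1/\Lambda(\beta)$&0.302&0.580&0.775&0.909&1
\end{tabular}
\end{center}
As $\beta\downarrow\frac12$, the first row vanishes linearly, and the second only as the reciprocal of a logarithm.}
\end{Example}

\begin{Example}
{\em Let $P$ be positive. If $p_{ijk}+p_{ikj}\geq\frac2n$ for all $i,j,k$, then equality holds throughout, and \eqref{proc} converges by Corollary \ref{onestep}. No constant smaller than $2$ works in all dimensions. Indeed, for $\frac12<\beta<1$, Lemma \ref{amp} allows us to choose $\kappa\in(1/\Lambda(\beta),1)$. Theorem \ref{cycle} then gives positive tensors with $p_{ijk}+p_{ikj}\geq\frac{2\beta}n$ and an orbit of period two. For the power method, every constant greater than $1$ works, by \eqref{pow} applied to the symmetrization of $P$.}
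\end{Example}

\begin{Example}
{\em Take the states $-1,0,1$. For $0<a<\frac12$ and $0<\lambda<1$, define a positive tensor by
\[
p_{0jk}:=a(1+\lambda jk),\qquad p_{\pm1,jk}:=\tfrac12(1-p_{0jk})\big(1\pm\lambda\sgn(k-j)\big).
\]
In the coordinates $u:=x_1-x_{-1}$ and $z:=x_0$, the process \eqref{proc} reads
\[
u_s=L(z_{s-1})u_{s-2}-L(z_{s-2})u_{s-1},\qquad z_s=a(1+\lambda u_{s-1}u_{s-2}),
\]
where $L(z):=\lambda\big[\frac12(1-a+a\lambda)(1-z)+(1-a)z\big]>0$. The power method is $(u,z)\mapsto(0,a(1+\lambda u^2))$. Its Jacobian in these coordinates is nilpotent everywhere, and it reaches the fixed point $(0,a)$ in two steps from every initial vector.

As $\lambda\uparrow1$, we have $2L(a)\to(1-a)(1+2a)>1$. Choose $\lambda$ with $2L(a)>1$; for instance, $a=\frac14$ and $\lambda=0.95$ give $2L(a)>1.05$. If $u_0u_1<0$, then the signs of $u_s$ alternate forever, and
\[
|u_s|=L(z_{s-1})|u_{s-2}|+L(z_{s-2})|u_{s-1}|>0.
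\]
If the process converged, its limit would be $(0,a)$, and both coefficients would eventually exceed $\frac12$. Then $\min\{|u_s|,|u_{s-1}|\}$ would eventually be nondecreasing, which contradicts $u_s\to0$. So the Markov process fails to converge from every initial pair with $u_0u_1<0$, although the power method always terminates in two steps.}
\end{Example}

\begin{thebibliography}{99}
\bibitem{ab} D. J. Aldous and A. Bandyopadhyay, A survey of max-type recursive distributional equations, {\em Ann. Appl. Probab.} 15 (2005) 1047--1110.
\bibitem{b} D. Blackwell, Equivalent comparisons of experiments, {\em Ann. Math. Statist.} 24 (1953) 265--272.
\bibitem{cz} K. C. Chang and T. Zhang, On the uniqueness and non-uniqueness of the positive Z-eigenvector for transition probability tensors, {\em J. Math. Anal. Appl.} 408 (2013) 525--540.
\bibitem{ct} T. M. Cover and J. A. Thomas, {\em Elements of Information Theory}, 2nd ed., Wiley, 2006.
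\bibitem{ekps} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Broadcasting on trees and the Ising model, {\em Ann. Appl. Probab.} 10 (2000) 410--433.
\bibitem{ft} D. Fasino and F. Tudisco, Ergodicity coefficients for higher-order stochastic processes, {\em SIAM J. Math. Data Sci.} 2 (2020) 740--769.
\bibitem{gly} D. F. Gleich, L.-H. Lim and Y. Yu, Multilinear PageRank, {\em SIAM J. Matrix Anal. Appl.} 36 (2015) 1507--1541.
\bibitem{h} L. Han, Marginal stationary distributions and convergence rates of higher order Markov chains, arXiv:2607.12303, 2026.
\bibitem{hq} S. Hu and L. Qi, Convergence of a second order Markov chain, {\em Appl. Math. Comput.} 241 (2014) 183--192; arXiv:1307.6919.
\bibitem{ln} W. Li and M. K. Ng, On the limiting probability distribution of a transition probability tensor, {\em Linear Multilinear Algebra} 62 (2014) 362--385.
\end{thebibliography}

\end{document}
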